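# PnP-ADMM with ℓ₁-Optimal Denoisers: A Dimension-Free Analysis and Its Limits for Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical convergence theories for plug-and-play ADMM (PnP-ADMM) model the denoiser as a posterior mean. Popular denoisers are trained with the $\ell_1$ loss, whose optimum is the pixelwise posterior median. Shoushtari et al. name this gap as a limitation of their analysis of prior mismatch. We bound, from both sides, how far a convergence theory can be carried to the exact median denoiser $\mathsf M$ of a log-concave prior.

Our first result shows that $2\mathsf M-\mathbf I$ is $\sqrt2$-Lipschitz for every such prior in every dimension. Hence, for a smooth and strongly convex data-fidelity term with condition number below $17+12\sqrt2\approx33.97$, PnP-ADMM with a suitable penalty converges linearly to a unique fixed point and is stable under prior mismatch.

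Our second result is a family of log-concave priors showing that $\sqrt2$ cannot be replaced by any constant below $\sqrt{\pi/2}$. For every condition number above $79.13$, these priors give a least-squares problem with at least three fixed points at every penalty. They give another with a periodic orbit at the penalty that the first result recommends. With the posterior mean, both problems converge at every penalty. The exact constants remain open.

## 1 Introduction

*Plug-and-Play (PnP)* methods solve imaging inverse problems by alternating between a measurement model and an image denoiser [2]. Their statistical theory rests on the fact that the *minimum mean squared error (MMSE)* denoiser is a proximal operator [3]. This fact underlies the convergence results in [4, 5], and the analysis of PnP-ADMM under *mismatched* priors by Shoushtari, Liu, Chandler, Asif, and Kamilov [1].

The authors of [1] point out that their argument does not directly cover other training losses, such as the $\ell_1$ norm. This case matters in practice: DRUNet, the architecture in their experiments, was originally trained with the $\ell_1$ loss [6]. The optimal denoiser for that loss returns the posterior median of each pixel. Each median is within one standard deviation of the corresponding mean. However, these deviations could add up across pixels, so it is not clear that the denoiser has a Lipschitz constant independent of the image size.

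In this paper, we ask how much of the MMSE theory survives for the median. The assumptions of [1] alone give no Lipschitz bound, even for one pixel (Appendix G). We therefore study log-concave priors, for which the MMSE denoiser is firmly nonexpansive. We show that the median loses this property, but only by a small universal factor. PnP-ADMM then converges up to a universal condition number, which we locate between $33.97$ and $79.13$. Table 1 summarizes the bounds.

The proofs are in the supplementary material.

## 2 Background

**Inverse problems.** We recover $\boldsymbol x\in\mathbb R^n$ from measurements $\boldsymbol y=\boldsymbol{Ax}+\boldsymbol e$. A data-fidelity term $g$ measures agreement with the data, the standard choice being $g(\boldsymbol x)=\frac12\|\boldsymbol{Ax}-\boldsymbol y\|^2$. All norms on vectors are Euclidean.

**Plug-and-Play priors.** One line of work obtains convergence by imposing structure on the network, such as a contractive residual [7] or a proximal architecture [8, 9]. Another derives the structure from MMSE optimality [3, 4, 5]. General denoisers need not have symmetric Jacobians [10], and PnP-ADMM can diverge with a linear kernel denoiser [11]. These results do not determine which properties follow from optimality for the $\ell_1$ loss.

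**Distribution shift.** The main theorem of [1] bounds the average squared gradient of the target objective by an $O(1/t)$ term plus an average denoiser mismatch. Xu, Li, and Tang [12] prove a bound for PnP proximal gradient descent that is quadratic in the mismatch. In both works, the target denoiser is a proximal operator.

**Posterior medians.** Barnes, Dytso, Liu, and Poor [13] characterize the priors whose posterior median is linear. In one dimension, the posterior median is a nondecreasing function of the observation [14]. We know of no earlier dimension-free Lipschitz bound for the pixelwise median.

**Proof techniques.** Deriving variance inequalities from Prékopa's theorem [15] is a classical idea [16, 17]. Related inequalities on boundaries of convex sets appear in [18]. Applying a scalar inequality to each partial derivative inside Bochner's identity is the $H^{-1}$ method [19, 20, 21]. Our passage from a Lipschitz bound to a contraction follows [7, 22]. Our periodic orbit is inspired by the roots-of-unity cycles in [23].

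**Our contributions.** ***(1)*** We prove a dimension-free inequality relating the median and MMSE denoisers of any log-concave prior. It also covers the Huber and log-cosh losses. ***(2)*** We deduce linear convergence and a mismatch bound for PnP-ADMM on well-conditioned problems. ***(3)*** We construct log-concave priors showing that, for the $\ell_1$ loss, the Lipschitz constant is optimal within a factor of $1.13$ and the admissible condition number within a factor of $2.33$.

## 3 Proposed Work

### 3.1 PnP-ADMM with the ℓ₁-Optimal Denoiser

Consider the denoising problem $\boldsymbol v=\boldsymbol x+\boldsymbol e$ with $\boldsymbol x\sim p$ and $\boldsymbol e\sim\mathcal N(0,\sigma^2\mathbf I)$. The MMSE denoiser and the optimal denoiser for a pixelwise loss $\ell$ are
$$
\mathsf D_\sigma(\boldsymbol v):=\mathbb E[\boldsymbol x\mid\boldsymbol v],\qquad \mathsf M_\sigma(\boldsymbol v)_i:=\arg\min_{z\in\mathbb R}\mathbb E[\ell(x_i-z)\mid\boldsymbol v].
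$$

> **Algorithm 1** PnP-ADMM
> **input:** $\boldsymbol z^0,\boldsymbol s^0\in\mathbb R^n$ and $\sigma,\gamma>0$
> **for** $k=1,2,\dots$ **do**
> 1. $\boldsymbol x^k\leftarrow\mathsf{prox}_{\gamma g}(\boldsymbol z^{k-1}-\boldsymbol s^{k-1})$
> 2. $\boldsymbol z^k\leftarrow\mathsf M_\sigma(\boldsymbol x^k+\boldsymbol s^{k-1})$
> 3. $\boldsymbol s^k\leftarrow\boldsymbol s^{k-1}+\boldsymbol x^k-\boldsymbol z^k$

Define the *reflections* $\mathsf R:=2\mathsf M_\sigma-\mathbf I$ and $\mathsf Q:=2\,\mathsf{prox}_{\gamma g}-\mathbf I$, and let $\boldsymbol v^k:=\boldsymbol x^k+\boldsymbol s^{k-1}$. Since $\boldsymbol s^k=\boldsymbol v^k-\boldsymbol z^k$, we have
$$
\boldsymbol v^{k+1}=\tfrac12\big(\boldsymbol v^k+\mathsf Q(2\boldsymbol z^k-\boldsymbol v^k)\big).\tag{1}
$$
Algorithm 1 therefore iterates the map $\mathsf T:=\frac12(\mathbf I+\mathsf Q\circ\mathsf R)$. Its fixed points correspond to those of $\mathsf T$, and a fixed point $\boldsymbol v^*$ gives the reconstruction $\boldsymbol x^*=\mathsf M_\sigma(\boldsymbol v^*)$. Under prior mismatch, Step 2 uses another denoiser $\widehat{\mathsf M}_\sigma$, and (1) still holds.

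### 3.2 Theoretical Analysis

**Assumption 1.** *The prior $p$ is a log-concave density on $\mathbb R^n$.*

No smoothness is required, and $p$ may be supported on a convex set such as $[0,1]^n$.

**Assumption 2.** *Up to a positive factor and an additive constant, $\ell(t)=\mathbb E|t+N|$. Here $N$ is a symmetric real random variable that is either zero or has a log-concave density.*

The choice $N=0$ gives the $\ell_1$ loss. A uniform $N$ gives the Huber loss, and a logistic $N$ gives the log-cosh loss. In each case, $\mathsf M_\sigma(\boldsymbol v)_i$ is the posterior median of $x_i+N$, with $N$ independent of $(\boldsymbol x,\boldsymbol v)$. This median is unique, because $x_i+N$ has a log-concave posterior density.

**Assumption 3.** *The function $g$ is $\mu_g$-strongly convex with an $L_g$-Lipschitz gradient, where $\mu_g>0$.*

We call $\kappa:=L_g/\mu_g$ the condition number. For least squares, it is the condition number of $\boldsymbol A^{\mathsf T}\boldsymbol A$.

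**Assumption 4.** *The deployed denoiser satisfies $\|\widehat{\mathsf M}_\sigma(\boldsymbol v^k)-\mathsf M_\sigma(\boldsymbol v^k)\|\le\delta_k$ for all $k\ge1$.*

This is the mismatch model of [1], with $\mathsf M_\sigma$ as the target. We place no other condition on $\widehat{\mathsf M}_\sigma$.

**Theorem 1.** *Let Assumptions 1–2 hold. For $\boldsymbol v,\boldsymbol v'\in\mathbb R^n$, set $\Delta=\boldsymbol v-\boldsymbol v'$, $\Delta_{\mathsf D}=\mathsf D_\sigma(\boldsymbol v)-\mathsf D_\sigma(\boldsymbol v')$, and $\Delta_{\mathsf M}=\mathsf M_\sigma(\boldsymbol v)-\mathsf M_\sigma(\boldsymbol v')$. Then*
$$
\|\Delta_{\mathsf D}\|^2+\|\Delta_{\mathsf M}-\Delta_{\mathsf D}\|^2\le\langle\Delta_{\mathsf D},\Delta\rangle.\tag{2}
$$
*Consequently, $\mathsf R$ is $\sqrt2$-Lipschitz, $\mathsf M_\sigma$ is $\frac{1+\sqrt2}{2}$-Lipschitz, and $\mathsf M_\sigma-\mathsf D_\sigma$ is $\frac12$-Lipschitz.*

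Without its second term, (2) is the known firm nonexpansiveness of $\mathsf D_\sigma$. The theorem shows that the slack in that inequality controls the effect of changing the loss, summed over all pixels.

**Theorem 2.** *Run PnP-ADMM with $\widehat{\mathsf M}_\sigma$ under Assumptions 1–4, with*
$$
3-2\sqrt2<\gamma\mu_g\le\gamma L_g<3+2\sqrt2.\tag{3}
$$
*Then $\mathsf T$ has a unique fixed point $\boldsymbol v^*$. There is a constant $\rho<1$, depending only on $\gamma\mu_g$ and $\gamma L_g$, such that for all $t\ge1$,*
$$
\|\boldsymbol z^t-\boldsymbol x^*\|\le\frac{1+\sqrt2}{2}\Big(\rho^{t-1}\|\boldsymbol v^1-\boldsymbol v^*\|+\sum_{k=1}^{t-1}\rho^{t-1-k}\delta_k\Big)+\delta_t .
$$
*If $\kappa<17+12\sqrt2$, then $\gamma=(\mu_gL_g)^{-1/2}$ satisfies (3).*

Without mismatch, the convergence is linear. With mismatch $\delta_k\le\delta$, the limiting error is $O(\delta/(1-\rho))$. Neither bound has a constant that depends on the prior or the dimension.

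## 4 Validation by Construction

We now show that the restrictions in Section 3 are close to necessary. Throughout this section, $\ell(t)=|t|$, and $\mathbf 1$ denotes the all-ones image.

### 4.1 Impact of the Loss on the Denoiser

**Theorem 3.** *For every $\sigma>0$ and $K\in(1,\sqrt{\pi/2})$, there are a dimension $n$ and smooth, even, strongly log-concave priors $p_+$ and $p_-$ on $\mathbb R^n$ with the following property. Their reflected median denoisers satisfy $\mathsf R(t\mathbf 1)=R_\pm(t)\mathbf 1$, where $R_\pm$ are odd $C^1$ functions and*
$$
R_+'(0)>K,\qquad R_-'(0)<-K.
$$

The median denoiser of $p_+$ is expansive. That of $p_-$ is not monotone: slightly brightening every input pixel darkens every output pixel. Thus neither is the proximal operator of a convex function.

The priors penalize a statistic $n^{-1/2}\sum_j\phi(x_j)$. Its Hessian is only $O(n^{-1/2})$, so a vanishing quadratic term restores log-concavity. This leaves us free to choose a nonlinear $\phi$ that moves medians and means differently. The resulting constant $\pi/2$ is the classical variance ratio of the Gaussian sample median to the sample mean.

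### 4.2 Impact of the Loss on PnP-ADMM

Define
$$
\kappa_1:=\left(\frac{\sqrt{\pi/2}+1}{\sqrt{\pi/2}-1}\right)^2\approx79.127 .
$$

**Theorem 4.** *Fix $\sigma>0$ and $\kappa>\kappa_1$. Consider PnP-ADMM with the exact median denoiser and $g(\boldsymbol x)=\frac12\|\boldsymbol{Ax}\|^2$.*

*(a) There are a smooth, strongly log-concave prior and a diagonal $\boldsymbol A$, with $\boldsymbol A^{\mathsf T}\boldsymbol A$ of condition number $\kappa$, such that the following holds for **every** $\gamma>0$. The algorithm has at least three fixed points with distinct reconstructions, and the fixed point $\boldsymbol 0$ is repelling along an invariant line.*

*(b) For every $\gamma>0$, there are a smooth, strongly log-concave prior, a matrix with $\kappa^{-1/2}\mathbf I\preceq\gamma\boldsymbol A^{\mathsf T}\boldsymbol A\preceq\kappa^{1/2}\mathbf I$, and an initialization for which $(\boldsymbol x^k)$ is periodic and nonconstant.*

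*In both cases, PnP-ADMM with the MMSE denoiser of the same prior converges linearly to $\boldsymbol 0$ for every penalty and every initialization.*

Part (a) shows that tuning the penalty cannot restore a unique fixed point. Part (b) shows that convergence itself can fail at the penalty recommended by Theorem 2. Neither example involves any prior mismatch.

**Table 1.** *Worst cases over all log-concave priors and dimensions.*

| Quantity | MSE loss | $\ell_1$ loss: guarantee | $\ell_1$ loss: obstruction |
|---|---|---|---|
| Lipschitz constant of the reflection | $1$ | $\le\sqrt2$ | $\ge\sqrt{\pi/2}$ |
| Lipschitz constant of the denoiser | $1$ | $\le1.208$ | $\ge1.126$ |
| Condition number up to which some penalty ensures a unique, globally attracting fixed point | $\infty$ | $\ge33.97$ | $\le79.13$ |

## 5 Conclusion

For log-concave priors, replacing the MSE by the $\ell_1$ loss raises the Lipschitz constant of the optimal denoiser to at most $1.208$, whatever the image size. This suffices for linear convergence of PnP-ADMM, with stability under mismatch, on well-conditioned problems. The increase cannot be avoided, and beyond a universal condition number it produces multiple fixed points and cycles.

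## Limitations

We have not determined the best constant in $[\sqrt{\pi/2},\sqrt2]$. Our analysis concerns exact Bayes denoisers of log-concave priors and does not treat SSIM. Theorem 2 needs strong convexity, so it covers neither super-resolution nor the nonconvex data terms of [1]. The counterexamples are high-dimensional and specific to the $\ell_1$ loss. We do not claim that the cycle in Theorem 4(b) attracts nearby orbits.

# Supplementary Material

Dividing $\boldsymbol x$, $\boldsymbol v$, and $N$ by $\sigma$ reduces Theorems 1, 3, and 4 to the case $\sigma=1$. We use this normalization in their proofs and drop the subscript $\sigma$.

## A Proof of Theorem 1

**Smooth case.** Suppose first that $p$ and the law of $N$ are convolutions of admissible laws with nondegenerate centered Gaussians. The posterior given $\boldsymbol v$ then has a density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\mathbf I$. The distribution function $F$ of $N$ is smooth and log-concave, with bounded derivatives. It satisfies $F'>0$ and $F(t)+F(-t)=1$.

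With expectations taken under the posterior, $m_i=\mathsf M(\boldsymbol v)_i$ is the unique solution of $\mathbb E F(x_i-m_i)=\frac12$. Define
$$
q_i:=\mathbb E F'(x_i-m_i)>0,\qquad\theta_i(\boldsymbol x):=F(x_i-m_i)/q_i.\tag{4}
$$
The posterior is proportional to $e^{\langle\boldsymbol v,\boldsymbol x\rangle-\|\boldsymbol x\|^2/2}p(\boldsymbol x)$. By the implicit function theorem, $\mathsf M$ is smooth. The Jacobians $\boldsymbol J$ of $\mathsf M$ and $\boldsymbol\Sigma$ of $\mathsf D$ satisfy
$$
\boldsymbol{Jb}=\operatorname{Cov}(\boldsymbol\theta,\langle\boldsymbol b,\boldsymbol x\rangle),\qquad\boldsymbol{\Sigma b}=\operatorname{Cov}(\boldsymbol x,\langle\boldsymbol b,\boldsymbol x\rangle).
$$
Lemma 2, applied to $\xi=\langle\boldsymbol b,\boldsymbol x\rangle$, gives
$$
\|\boldsymbol{\Sigma b}\|^2+\|(\boldsymbol J-\boldsymbol\Sigma)\boldsymbol b\|^2\le\langle\boldsymbol{\Sigma b},\boldsymbol b\rangle .
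$$
Take $\boldsymbol b=\Delta$ and integrate along the segment from $\boldsymbol v'$ to $\boldsymbol v$. Jensen's inequality on the left side yields (2).

**General case.** Convolve $p$ and the law of $N$ with centered Gaussians of variance $\tau$, and let $\tau\to0$. The priors converge in $L^1$. For fixed $\boldsymbol v$, both $e^{-\|\boldsymbol x-\boldsymbol v\|^2/2}$ and $\boldsymbol xe^{-\|\boldsymbol x-\boldsymbol v\|^2/2}$ are bounded. Hence the posteriors converge in total variation, and their means converge. The posterior laws of $x_i+N$ converge weakly to a law with a unique median, so the medians converge as well. Thus (2) passes to the limit.

**Consequences.** Inequality (2) is equivalent to
$$
\|2\Delta_{\mathsf D}-\Delta\|^2+4\|\Delta_{\mathsf M}-\Delta_{\mathsf D}\|^2\le\|\Delta\|^2.\tag{5}
$$
This gives the bound on $\mathsf M-\mathsf D$. By the triangle and Cauchy–Schwarz inequalities,
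$$
\|2\Delta_{\mathsf M}-\Delta\|\le\|2\Delta_{\mathsf D}-\Delta\|+2\|\Delta_{\mathsf M}-\Delta_{\mathsf D}\|\le\sqrt2\,\|\Delta\| .
$$
The bound on $\mathsf M=\frac12(\mathbf I+\mathsf R)$ follows. ∎

## B Useful results for Theorem 1

Both lemmas use the smooth setting of Appendix A and the notation (4).

**Lemma 1.** *For every $i$ and every $f\in C_c^\infty(\mathbb R^n)$,*
$$
\Big(\frac{\mathbb E[f(\boldsymbol x)F'(x_i-m_i)]}{q_i}-\mathbb Ef\Big)^2\le\mathbb E\|\nabla f\|^2 .
$$

*Proof.* Fix $\eta>0$, set $c(\boldsymbol x)=\|\nabla f(\boldsymbol x)\|^2+\eta$, and define
$$
G(\boldsymbol x,\epsilon):=V(\boldsymbol x)-\epsilon f(\boldsymbol x)+\tfrac12\epsilon^2c(\boldsymbol x).
$$
At $\epsilon=0$, the Hessian of $G$ in a direction $(\boldsymbol h,\tau)$ equals
$$
\boldsymbol h^{\mathsf T}\nabla^2V\boldsymbol h-2\tau\langle\nabla f,\boldsymbol h\rangle+\tau^2c\ \ge\ \|\boldsymbol h-\tau\nabla f\|^2+\eta\tau^2 .
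$$
Since $\nabla f$ is bounded, this form is positive definite uniformly in $\boldsymbol x$. The Hessian at $\epsilon$ differs from that at $0$ by $O(|\epsilon|)$, also uniformly in $\boldsymbol x$. Hence $G$ is convex on $\mathbb R^n\times(-\epsilon_0,\epsilon_0)$ for some $\epsilon_0>0$.

By Prékopa's theorem (Appendix F), both functions
$$
Z_\pm(s,\epsilon):=\int F(\pm(x_i-s))\,e^{-G(\boldsymbol x,\pm\epsilon)}\,\mathrm d\boldsymbol x
$$
are log-concave. Thus $\Lambda:=\log Z_++\log Z_-$ is smooth and concave near $(m_i,0)$.

Write $F_\pm=F(\pm(x_i-m_i))$ and $F'=F'(x_i-m_i)$, and note that $F_++F_-=1$. At $(m_i,0)$ we have
$$
Z_\pm=\tfrac12,\qquad\partial_sZ_\pm=\mp q_i,\qquad\partial_s^2Z_++\partial_s^2Z_-=0,
$$
$$
\partial_\epsilon Z_\pm=\pm\mathbb E[fF_\pm],\qquad\partial_s\partial_\epsilon Z_\pm=-\mathbb E[fF'],\qquad\partial_\epsilon^2Z_\pm=\mathbb E[(f^2-c)F_\pm].
$$
Because $m_i$ is a median, $Z_+=Z_-$, and the second derivatives of $Z_\pm$ in $s$ cancel in $\Lambda$. We obtain
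$$
\Lambda_{ss}=-8q_i^2,\qquad\Lambda_{s\epsilon}=-4\big(\mathbb E[fF']-q_i\mathbb Ef\big),
$$
$$
\Lambda_{\epsilon\epsilon}=-2\,\mathbb Ec+\sum_\pm\Big(2\,\mathbb E[f^2F_\pm]-4\big(\mathbb E[fF_\pm]\big)^2\Big)\ \ge\ -2\,\mathbb Ec .
$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb EF_\pm=\frac12$. Concavity now gives
$$
\Lambda_{s\epsilon}^2\le\Lambda_{ss}\Lambda_{\epsilon\epsilon}\le16q_i^2\,\mathbb Ec .
$$
Divide by $16q_i^2$ and let $\eta\to0$. ∎

**Lemma 2.** *For every square-integrable function $\xi(\boldsymbol x)$,*
$$
\|\operatorname{Cov}(\boldsymbol x,\xi)\|^2+\|\operatorname{Cov}(\boldsymbol\theta-\boldsymbol x,\xi)\|^2\le\operatorname{Var}\xi .
$$

*Proof.* Let $\mathcal Lu:=\sum_i\partial_i^2u-\langle\nabla V,\nabla u\rangle$. First take $\xi=-\mathcal Lu$ with $u\in C_c^\infty(\mathbb R^n)$. Integration by parts gives $\mathbb E\xi=0$ and
$$
\operatorname{Cov}(x_i,\xi)=\mathbb E\,\partial_iu,\qquad\operatorname{Cov}(\theta_i,\xi)=\mathbb E[\partial_iu\,F'(x_i-m_i)]/q_i .
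$$
Apply Lemma 1 to $f=\partial_iu$ and sum over $i$. This gives
$$
\|\operatorname{Cov}(\boldsymbol\theta-\boldsymbol x,\xi)\|^2\le\mathbb E\|\nabla^2u\|_F^2 .
$$
Jensen's inequality and $\nabla^2V\succeq\mathbf I$ give
$$
\|\operatorname{Cov}(\boldsymbol x,\xi)\|^2\le\mathbb E\langle\nabla^2V\nabla u,\nabla u\rangle .
$$
By Bochner's identity (6), the two right sides add up to $\mathbb E\xi^2$.

Both sides of the claim are continuous in $L^2$ and unchanged when a constant is added to $\xi$. The density statement in Appendix F therefore extends the claim to all $\xi$. ∎

## C Proof of Theorem 2

By Appendix F, $\mathsf Q$ is $r$-Lipschitz with $r$ given in (7). Condition (3) is equivalent to $r<1/\sqrt2$. By Theorem 1, $\mathsf T$ is then a contraction with factor
$$
\rho:=\tfrac12(1+\sqrt2\,r)<1,
$$
so it has a unique fixed point.

Assumption 4 gives $\|2\boldsymbol z^k-\boldsymbol v^k-\mathsf R(\boldsymbol v^k)\|\le2\delta_k$. By (1), $\|\boldsymbol v^{k+1}-\mathsf T(\boldsymbol v^k)\|\le r\delta_k\le\delta_k$. Hence
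$$
\|\boldsymbol v^{k+1}-\boldsymbol v^*\|\le\rho\|\boldsymbol v^k-\boldsymbol v^*\|+\delta_k .
$$
Iterating this inequality and using
$$
\|\boldsymbol z^t-\boldsymbol x^*\|\le\tfrac{1+\sqrt2}{2}\|\boldsymbol v^t-\boldsymbol v^*\|+\delta_t
$$
proves the bound. Finally, $\gamma=(\mu_gL_g)^{-1/2}$ gives $\gamma\mu_g=\kappa^{-1/2}$ and $\gamma L_g=\kappa^{1/2}$. The last claim follows from $(3+2\sqrt2)^2=17+12\sqrt2$ and $(3+2\sqrt2)(3-2\sqrt2)=1$. ∎

## D Proof of Theorem 3

**The priors.** Let $Z\sim\mathcal N(0,1)$ and $c_0:=\mathbb E|Z|=\sqrt{2/\pi}$. For parameters $\beta,B>0$, define
$$
\phi(t):=C\big(t\mp\tanh(\beta t)\big),\qquad\psi(t):=B\big(\sqrt{1+t^2}-1\big),
$$
where $C>0$ is chosen so that $\mathbb E\phi(Z)^2=1$. Upper signs refer to $p_+$. Set
$$
p_\pm(\boldsymbol x)\propto\exp\Big(-\psi(S_n)-\frac{\epsilon_n}{2}\|\boldsymbol x\|^2\Big),\qquad S_n:=\frac1{\sqrt n}\sum_{j=1}^n\phi(x_j),\qquad\epsilon_n:=\frac{1+B\|\phi''\|_\infty}{\sqrt n}.
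$$
The Hessian of $-\log p_\pm$ is
$$
\psi''(S_n)\nabla S_n\nabla S_n^{\mathsf T}+\frac{\psi'(S_n)}{\sqrt n}\operatorname{diag}\big(\phi''(x_j)\big)+\epsilon_n\mathbf I\ \succeq\ \frac1{\sqrt n}\mathbf I,
$$
since $\psi''\ge0$ and $|\psi'|\le B$. Thus $p_\pm$ is smooth and strongly log-concave.

The prior is also even and invariant under permutations of the pixels. Hence $\mathsf M(t\mathbf 1)=m(t)\mathbf 1$ for an odd function $m$, and $R_\pm(t)=2m(t)-t$.

**The slope at the origin.** The value $m(t)$ solves $\Pr(x_1\le m\mid\boldsymbol v=t\mathbf 1)=\frac12$. The left side is $C^1$ in $(m,t)$ with a positive derivative in $m$, so $m$ is $C^1$. Let $q_n$ be the posterior density of $x_1$ at zero when $\boldsymbol v=\boldsymbol 0$. Define
$$
X_n:=\frac1{\sqrt n}\sum_jx_j,\qquad T_n:=\frac1{\sqrt n}\sum_j\operatorname{sign}x_j .
$$
Implicit differentiation and permutation invariance give
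$$
m'(0)=\frac{\mathbb E[\operatorname{sign}(x_1)\sum_jx_j\mid\boldsymbol v=\boldsymbol 0]}{2q_n}=\frac{\mathbb E[T_nX_n\mid\boldsymbol v=\boldsymbol 0]}{2q_n}.
$$

**The limit $n\to\infty$.** Fix $\beta$ and $B$. Let $\mathbb E_0$ refer to independent pixels with law $\mathcal N(0,1/(1+\epsilon_n))$. The posterior at $\boldsymbol v=\boldsymbol 0$ is this law reweighted by $e^{-\psi(S_n)}\in(0,1]$.

By Lyapunov's central limit theorem, $(X_n,T_n,S_n)$ converges in law under $\mathbb E_0$ to a centered Gaussian vector $(X,T,S)$. Its covariance is that of $(Z,\operatorname{sign}Z,\phi(Z))$. The fourth moments of $X_n$ and $T_n$ are bounded, so $T_nX_n$ is uniformly integrable. Since $\phi(0)=0$,
$$
q_n=\sqrt{\frac{1+\epsilon_n}{2\pi}}\;\frac{\mathbb E_0\,e^{-\psi(S_n-\phi(x_1)/\sqrt n)}}{\mathbb E_0\,e^{-\psi(S_n)}}\ \longrightarrow\ \frac{c_0}{2}.
$$
Put $c_1=\mathbb E[Z\phi(Z)]$ and $c_2=\mathbb E[\operatorname{sign}(Z)\phi(Z)]$. Gaussian conditioning gives $\mathbb E[TX\mid S]=c_0-c_1c_2+c_1c_2S^2$. Therefore
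$$
\lim_{n\to\infty}R_\pm'(0)=1-\frac{2c_1c_2}{c_0}(1-W_B),\qquad W_B:=\frac{\mathbb E[S^2e^{-\psi(S)}]}{\mathbb E\,e^{-\psi(S)}}.\tag{$*$}
$$

**Choice of parameters.** As $B\to\infty$, the reweighted law of $S$ concentrates at zero and $W_B\to0$. As $\beta\to\infty$,
$$
\phi(Z)\to\frac{Z\mp\operatorname{sign}Z}{\sqrt{2\mp2c_0}}\quad\text{in }L^2,\qquad c_1c_2\to\frac{(1\mp c_0)(c_0\mp1)}{2\mp2c_0}=\frac{c_0\mp1}{2}.
$$
The right side of $(*)$ thus tends to $\pm1/c_0=\pm\sqrt{\pi/2}$. Choose $\beta$ and $B$ large, and then choose one sufficiently large $n$ for both signs. ∎

## E Proof of Theorem 4

Since $\kappa>\kappa_1$, we can fix $K\in(1,\sqrt{\pi/2})$ with $\sqrt\kappa>\frac{K+1}{K-1}$. Take $p_\pm$ and $R_\pm$ from Theorem 3. For a product prior, the posterior factorizes and the denoiser acts on each block separately.

The claim about the MMSE denoiser follows from (5), which shows that $2\mathsf D-\mathbf I$ is nonexpansive. In both parts below, $\mathsf Q$ is linear with norm less than one for every penalty, and $\mathsf D(\boldsymbol 0)=\boldsymbol 0$. The MMSE iteration is therefore a contraction with fixed point $\boldsymbol 0$.

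**Part (a).** We first show that
$$
|R_\pm(t)|\le|t|+2 .
$$
Indeed, (5) gives $\|2\mathsf D(t\mathbf 1)-t\mathbf 1\|\le\|t\mathbf 1\|$, and all coordinates of this vector are equal. The posterior covariance is the Jacobian of the nonexpansive map $\mathsf D$, so each pixel has posterior variance at most one. A median is within one standard deviation of the mean, which proves the bound.

Use the prior $p_+\otimes p_-$ and $\boldsymbol A=\operatorname{diag}(\mathbf I_n,\sqrt\kappa\,\mathbf I_n)$. The lines $\{(t\mathbf 1,\boldsymbol 0)\}$ and $\{(\boldsymbol 0,t\mathbf 1)\}$ are invariant under $\mathsf T$. On them, $\mathsf T$ acts as
$$
t\mapsto\tfrac12\big(t+a_\pm R_\pm(t)\big),\qquad a_+=\frac{1-\gamma}{1+\gamma},\qquad a_-=\frac{1-\gamma\kappa}{1+\gamma\kappa}.
$$
If $\gamma<\frac{K-1}{K+1}$, then $a_+>1/K$. Otherwise $\gamma\kappa>\frac{K+1}{K-1}$, and $a_-<-1/K$. For every $\gamma$, one of the two lines therefore has a pair $(a,R)$ with $aR'(0)>1$. The origin is repelling on that line.

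We have $aR(t)>t$ for small $t>0$. Since $|a|<1$, the growth bound gives $aR(t)<t$ for large $t$. Hence $aR(t^*)=t^*$ for some $t^*>0$, and by oddness $-t^*$, $0$, and $t^*$ are all fixed. Their reconstructions have the pixel values $0$ and $\pm\frac12(1+1/a)t^*$ on that block, and these are distinct.

**Part (b).** Let $r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so that $rK>1$. Choose an integer $P\ge3$ so large that
$$
\omega:=2\pi/P,\qquad\lambda:=2e^{\mathrm i\omega}-1\qquad\text{satisfy}\qquad|\lambda|<rK .
$$
Use the prior $(p_+\otimes p_-)^{\otimes P}$, with blocks indexed by $(j,\pm)$ for $j\in\mathbb Z_P$.

For $\boldsymbol c=(c_+,c_-)\in\mathbb C^2$, let $\mathsf E\boldsymbol c$ be the image whose block $(j,\pm)$ is $\operatorname{Re}(c_\pm e^{\mathrm i\omega j})\mathbf 1$. Since $P\ge3$, $\mathsf E$ is a multiple of a real isometry from $\mathbb C^2$ onto a four-dimensional subspace. Let $\boldsymbol\Pi$ be the orthogonal projection onto this subspace. An image with blocks $u_{j,\pm}\mathbf 1$ projects to $\mathsf E\boldsymbol c$ with $c_\pm=\frac2P\sum_ju_{j,\pm}e^{-\mathrm i\omega j}$.

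*The orbit.* For amplitudes $\alpha_\pm>0$, define
$$
\boldsymbol v^k:=\mathsf E\big(e^{\mathrm i\omega k}(\alpha_+,-\mathrm i\alpha_-)\big).
$$
Its blocks are $\alpha_+\cos(\omega(j+k))\mathbf 1$ and $\alpha_-\sin(\omega(j+k))\mathbf 1$. Define also
$$
K_+:=\frac{2}{P\alpha_+}\sum_jR_+(\alpha_+\cos\omega j)\cos\omega j,\qquad K_-:=-\frac{2}{P\alpha_-}\sum_jR_-(\alpha_-\sin\omega j)\sin\omega j .
$$
Shifting the summation index, pairing $j$ with $-j$, and using that $R_-$ is odd, we get
$$
\boldsymbol\Pi\,\mathsf R(\boldsymbol v^k)=\mathsf E\big(e^{\mathrm i\omega k}(K_+\alpha_+,\ \mathrm iK_-\alpha_-)\big).
$$
As $\alpha_\pm\to0$, we have $K_\pm\to\pm R_\pm'(0)>K$. The function $\alpha_\pm\mapsto K_\pm\alpha_\pm^2$ is thus continuous and positive for small amplitudes, and it tends to zero. By the intermediate value theorem, we can choose amplitudes with
$$
K_\pm>K\qquad\text{and}\qquad K_+\alpha_+^2=K_-\alpha_-^2=:\zeta^2,\quad\zeta>0 .
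$$
With $\boldsymbol G:=\operatorname{diag}(K_+^{-1/2},K_-^{-1/2})$, this gives
$$
(\alpha_+,-\mathrm i\alpha_-)=\zeta\boldsymbol G(1,-\mathrm i),\qquad(K_+\alpha_+,\mathrm iK_-\alpha_-)=\zeta\boldsymbol G^{-1}(1,\mathrm i).
$$

*The forward model.* Define the real symmetric matrices
$$
\boldsymbol H_0:=\begin{pmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&-\operatorname{Re}\lambda\end{pmatrix},\qquad\boldsymbol H:=\boldsymbol G\boldsymbol H_0\boldsymbol G .
$$
Then $\boldsymbol H_0(1,\mathrm i)=\lambda(1,-\mathrm i)$ and $\|\boldsymbol H\|\le|\lambda|/K<r$.

Let $\boldsymbol Q$ send $\mathsf E\boldsymbol c$ to $\mathsf E\boldsymbol{Hc}$ and vanish on the orthogonal complement of the range of $\mathsf E$. It is symmetric with norm less than $r$. Choose $\boldsymbol A$ with
$$
\gamma\boldsymbol A^{\mathsf T}\boldsymbol A=(\mathbf I-\boldsymbol Q)(\mathbf I+\boldsymbol Q)^{-1}.
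$$
The spectrum of this matrix lies in $[\frac{1-r}{1+r},\frac{1+r}{1-r}]=[\kappa^{-1/2},\kappa^{1/2}]$. Moreover, $\mathsf{prox}_{\gamma g}=\frac12(\mathbf I+\boldsymbol Q)$, so $\mathsf Q=\boldsymbol Q$. The identities above give
$$
\mathsf Q\,\mathsf R(\boldsymbol v^k)=\mathsf E\big(\lambda e^{\mathrm i\omega k}(\alpha_+,-\mathrm i\alpha_-)\big)=2\boldsymbol v^{k+1}-\boldsymbol v^k,
$$
which is $\mathsf T(\boldsymbol v^k)=\boldsymbol v^{k+1}$.

Initialize with $\boldsymbol z^0=\mathsf M(\boldsymbol v^0)$ and $\boldsymbol s^0=\boldsymbol v^0-\boldsymbol z^0$. Then $\boldsymbol x^{k+1}=\frac12(\mathbf I+\boldsymbol Q)\mathsf R(\boldsymbol v^k)$ is periodic. It is nonconstant, because $\mathbf I+\boldsymbol Q$ is invertible and $\boldsymbol\Pi\,\mathsf R(\boldsymbol v^k)$ is nonconstant. ∎

## F Background material

**Prékopa's theorem [15].** Let $U$ be convex and let $h$ be log-concave on $\mathbb R^n\times U$. If $\int h(\boldsymbol x,\boldsymbol u)\,\mathrm d\boldsymbol x$ is finite on $U$, it is log-concave in $\boldsymbol u$. In particular, marginals, convolutions, and one-dimensional distribution functions of log-concave densities are log-concave.

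**Bochner's identity and density [20].** Let $e^{-V}$ be a probability density with $V$ smooth. For $u\in C_c^\infty(\mathbb R^n)$, two integrations by parts give
$$
\mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\langle\nabla^2V\nabla u,\nabla u\rangle.\tag{6}
$$
The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(e^{-V})$. To see this, suppose that $h\in L^2(e^{-V})$ is orthogonal to all of them. Then $\mathcal Lh=0$, and $h$ is smooth by elliptic regularity. For any smooth cutoff $\chi$,
$$
\mathbb E\|\nabla(\chi h)\|^2=\mathbb E[h^2\|\nabla\chi\|^2].
$$
Taking cutoffs equal to one on growing balls, with gradients tending uniformly to zero, shows that $h$ is constant.

**Reflected proximal operators [22, Theorem 1].** Under Assumption 3, $2\,\mathsf{prox}_{\gamma g}-\mathbf I$ is Lipschitz with constant
$$
r=\max\Big\{\frac{1-\gamma\mu_g}{1+\gamma\mu_g},\ \frac{\gamma L_g-1}{\gamma L_g+1}\Big\}.\tag{7}
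$$

## G On the assumptions of Theorems 1 and 2

The analysis in [1] assumes that the implicit regularizer $h$ has an $L$-Lipschitz gradient with $\gamma L\le\frac14$. Since $\gamma\nabla h=\mathsf D^{-1}-\mathbf I$, this means that the Jacobian of $\mathsf D$ has its spectrum in $[\frac45,\frac43]$. The priors of Theorem 4 need not satisfy this condition. We record how it interacts with our assumptions.

- *The condition cannot replace log-concavity.* Take a cosine-modulated Gaussian, as in [13]:
$$
p(x)\propto e^{-x^2/18}(1-a\cos\omega x),\qquad0<a<1 .
$$
With $\tau=\frac9{10}$, its MMSE denoiser is
$$
\mathsf D(v)=\tau v+\frac{\mathrm d}{\mathrm dv}\log\big(1-ae^{-\omega^2\tau/2}\cos\omega\tau v\big).
$$
Hence $\mathsf D'\to\tau$ uniformly as $\omega\to\infty$, and the condition holds for large $\omega$. The slope of the median at zero is $\mathbb E[|x|\mid v=0]/(2q)$, where $q$ is the posterior density at zero. By the Riemann–Lebesgue lemma, this slope tends to $\tau/(1-a)$, which can be arbitrarily large.

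- *Together with log-concavity, the condition removes the upper limit in (3) for large penalties.* In this case $\Delta_{\mathsf D}=\bar{\boldsymbol\Sigma}\Delta$ for a symmetric matrix $\bar{\boldsymbol\Sigma}$ with spectrum in $[\frac45,1]$. Inequality (2) gives $\|\Delta_{\mathsf M}-\Delta_{\mathsf D}\|\le\frac25\|\Delta\|$, so $\mathbf I-\mathsf M$ is $\frac35$-Lipschitz. If $g$ is $\mu_g$-strongly convex and $\gamma\mu_g\ge3$, then $\mathsf{prox}_{\gamma g}$ is $\frac14$-Lipschitz. The map $\mathsf T=\mathbf I-\mathsf M+\mathsf{prox}_{\gamma g}\circ\mathsf R$ is then a contraction with factor $\frac35+\frac{\sqrt2}4<1$, whatever the condition number.

- *A lower limit on the penalty remains necessary for uniqueness.* In the construction of $p_+$, fix $\beta$ so large that $c_1c_2<0$. We have $W_B<1$ for every $B>0$, because $e^{-\psi}$ is strictly decreasing in $|S|$. By $(*)$, $R_+'(0)>1$ for all large $n$. For small $B$ and large $n$, we also have
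$$
\nabla^2(-\log p_+)\preceq\big(B\|\phi'\|_\infty^2+2\epsilon_n\big)\mathbf I\preceq\tfrac14\mathbf I .
$$
The Cramér–Rao inequality $\boldsymbol\Sigma\succeq(\mathbb E\nabla^2V)^{-1}$ then gives $\boldsymbol\Sigma\succeq\frac45\mathbf I$, so the condition of [1] holds. Nevertheless, the proof of Theorem 4(a) yields three fixed points for $\boldsymbol A=\mathbf I$ and every sufficiently small $\gamma$.
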